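# MEMORY–PLANNING BOUNDS FOR MODEL AND POLICY TRANSFER IN DETERMINISTIC HIDDEN-PARAMETER MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent facing a family of related tasks can store a policy for all of them (*policy transfer*), or keep a simulator and plan when it acts (*model transfer*). The first spends memory and the second spends planning. We bound the rate at which one buys the other. Our setting is a Hidden-Parameter MDP (HiP-MDP) with deterministic dynamics, finitely many actions, unrestricted training, and an exact simulator that can be called at any input.

Under the usual Lipschitz conditions, with effective horizon $H$, a coarse value table with lookahead divides the memory of policy transfer by $\tau$ at a cost of $\tau^{\Theta(H)}$ simulator calls per decision. We prove that $\tau^{O(\log H)}$ calls suffice for the same regret, and that $\tau^{1-O(1/H)}$ are needed in the worst case. Here the dimensions and the number of actions are fixed, and $\tau$ is a small power of the inverse regret.

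The core result needs neither smoothness nor a horizon. For a finite deterministic problem with $N$ state–task pairs, boundedly many actions and polynomially bounded integer rewards, $\tilde O(N/\tau)$ bits and $(\tau\log N)^{O(\log\tau)}$ calls recover any optimal value exactly. The same construction answers $k$-step reachability queries in a directed graph with $m$ edges in space $\tilde O(km^2/\tau)$ and time $(\tau\log m)^{O(\log k)}$.

## 1 INTRODUCTION

A HiP-MDP (Doshi-Velez & Konidaris, 2016) indexes the dynamics and rewards of a task family by a parameter $\theta$. Given an estimate of $\theta$, model transfer plans in a simulator of the estimated task, while policy transfer passes the estimate to a pretrained policy. Fu et al. (2023) ask when each approach is preferable. They take the model and the policy to be exact and bound the regret caused by the estimation error.

With exact components and a point estimate, both approaches act optimally for the estimated task, so they agree up to ties. What separates them is cost. The joint policy must be stored for every state and task, and it can be far more complex than the model (Dong et al., 2020). Planning avoids this storage but must be done while acting. We therefore ask: **how much of the policy can an agent discard if it may call the model a given number of times per decision?**

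The standard answer is to store a coarser value table and look ahead. Suppose there are $A$ actions, the discount is $\gamma$, and the state and parameter together have $D$ dimensions. One more step of lookahead multiplies the number of calls by $A$ and divides the table size by $\gamma^{-D}$. Dividing the memory by $\tau$ thus takes about $\tau^{\kappa}$ calls, where

$$\kappa:=\frac{\ln A}{D\ln(1/\gamma)}. \tag{1}$$

This exponent grows linearly with the effective horizon $H=1/(1-\gamma)$.

We show that the linear growth can be replaced by logarithmic growth. All results assume deterministic dynamics, finitely many actions and an exact simulator that accepts any input. Training is not charged.

- **Finite problems (Theorem 3.2).** For integer rewards, we compress the exact optimal value function by a factor $\tau$, up to logarithms. The exponent of $\tau$ in the number of calls is logarithmic in the horizon, and is $O(\log\tau)$ at any horizon.
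- **Lipschitz HiP-MDPs (Theorem 4.2).** Under the condition $\gamma K_T^S<1$ used by Fu et al., the exponent $\kappa$ falls to $O(\log(2+\kappa))$. Regret remains linear in the estimation error.
- **Lower bounds (Section 5).** When the Lipschitz constants are at least $1$, no agent has an exponent below $\kappa/(\kappa+1)$. This determines the exponent up to a factor $O(\log(2+\kappa))$.
- **Hidden goals (Corollary 6.1).** When the parameter is a goal vertex in a graph, the saving holds even if the model is counted as memory. This gives space–time bounds for reachability and distance queries.

We do not close the remaining logarithmic gap, and our upper bounds do not cover stochastic dynamics.

## 2 BACKGROUND AND RELATED WORK

States lie in $[0,1]^n$ and parameters in $[0,1]^d$, with $n,d\ge1$ and $D=n+d$. Distances are in the maximum norm. There are $A\ge2$ actions. In task $\theta$, action $a$ moves the state $s$ to $T(s,a;\theta)$ and pays $R(s,a;\theta)\in[0,1]$. The discount is $\gamma\in(0,1)$, and the optimal value functions are $V^*$ and $Q^*$. We write $\log$ for the binary logarithm, and $\tilde O$ hides polylogarithmic factors.

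**Definition 2.1.** The HiP-MDP is *Lipschitz* if, for every action, $T$ and $R$ have Lipschitz constants $K_T^S,K_R^S$ in $s$ and $K_T^\Theta,K_R^\Theta$ in $\theta$, and $\gamma K_T^S<1$.

**Definition 2.2.** An *$(M,P)$-agent* has two parts. Its training procedure maps the HiP-MDP to a string of $M$ bits. Its decision rule receives this string, the current state and an estimate $\hat\theta$, makes at most $P$ simulator calls, and returns an action. A call at any $(s,a,\theta)$ returns $T(s,a;\theta)$ and $R(s,a;\theta)$. The decision rule may depend on the dimensions, constants and target accuracy, but has no other access to $T$ or $R$.

Policy transfer is the case $P=0$, and model transfer is the case $M=0$. The agent's *regret* from $s_0$ in task $\theta$ is $V^*(s_0,\theta)$ minus its discounted return. As in Fu et al. (2023), the estimate is given, with $\|\hat\theta-\theta\|\le\epsilon$. If a context encoder returns a distribution within Wasserstein distance $\epsilon$ of the point mass at $\theta$, its mean is such an estimate.

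Grid discretization and the discounting of value error by lookahead are classical (Chow & Tsitsiklis, 1991; Bertsekas & Tsitsiklis, 1996). Optimistic planning lowers the branching factor on favorable instances, but its worst-case factor is still $A$ (Hren & Munos, 2008). Jones (2021) measures the exchange between training and search empirically. Pla et al. (2026) study offline and decision-time sample costs in exogenous contextual MDPs, and Ghugare et al. (2026) separate policy classes by running time. We know of no earlier general bound that trades stored bits for simulator calls with an exponent sublinear in the horizon.

The closest quantitative results concern graph indexing. For $k$-step reachability, Goldstein et al. (2017) obtain space $O(m^2/\tau)$ and query time $\tau^{(k-1)/2}$ for fixed $k$, and conjecture that this is optimal. Zhao et al. (2023) improve that tradeoff. To our knowledge, the exponent has remained linear in $k$.

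Our proofs use several known ideas.

- Bounding values through landmarks is due to Goldberg & Harrelson (2005). Eden et al. (2022) analyze A* with random landmarks, and our count of misleading edges is the sampling argument familiar from Thorup & Zwick (2005).
- Function inversion with advice is due to Hellman (1980) and Fiat & Naor (1999). Kopelowitz & Porat (2019) and Golovnev et al. (2020) applied it to data structures.
- Alternating powering with degree reduction follows the pattern of Reingold (2008). Storing every $\tau$-th distance level appears in Barnes et al. (1998).
- The lower bounds adapt Yao's (1990) box problem, using the multi-instance method (see Chung et al., 2020).

Landmark heuristics normally store a distance for every node–landmark pair, which is already more than the table we want to shrink. The new step here is a degree reduction that stores no such distances, preserves all optimal values, and can be applied repeatedly to its own output.

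## 3 COMPRESSED VALUE FUNCTIONS OF HIP-MDPS

We begin with finite problems. A node stands for a state–task pair, together with the time step if the horizon is finite.

**Definition 3.1.** A *Bellman graph* assigns to each node $x$ a *record* and an integer value $V(x)$. The record consists of a stop value $B(x)\in\mathbb Z\cup\{-\infty\}$ and a list $E(x)$ of edges $(y,r)$, each with a head $y$ and an integer reward $r$. The values satisfy

$$V(x)=\max\Big\{B(x),\ \max_{(y,r)\in E(x)}\big(r+V(y)\big)\Big\}. \tag{2}$$

The *slack* of an edge is $V(x)-r-V(y)\ge0$, and the edge is *tight* if its slack is zero. The *degree* of the graph is $\max_x|E(x)|$. Its *depth* is the supremum of the lengths of walks along tight edges. The graph is *proper* if from every node some tight walk reaches a node with $B=V$.

Properness says that every value is attained by a plan that eventually stops. It holds whenever the depth is finite. Reading a record corresponds to simulating each action once. Records do not contain $V$.

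Throughout, $\lambda\ge\log(NA)$ is such that all rewards, finite stop values and values have magnitude at most $2^\lambda$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $G$ be a proper Bellman graph with at most $N$ nodes, degree at most $A$, where $A\ge2$, and depth at most $k\le\infty$. For an integer $2\le\tau\le N$, put*

$$\bar k=\min\{\tau,\ k,\ k\log A/\log\tau\}.$$

*There is a string of $O(N\lambda^3/\tau)$ bits from which a fixed deterministic algorithm computes $V(x)$ exactly, for any node $x$, by reading at most*

$$A^6(\tau\lambda)^{C\log(2+\bar k)}$$

*records of $G$. Its word-RAM running time is at most this bound times $\mathrm{poly}(A,\tau,\lambda)$.*

An optimal action then takes $A+1$ evaluations. For example, take constant $A$, $\lambda=\Theta(\log N)$ and $\tau\approx\lambda^4$. An exactly optimal policy then needs only $o(1)$ bits per node and $2^{O((\log\log N)^2)}$ calls per decision, whatever the horizon.

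The proof rests on two lemmas. The first is a version of Hellman–Fiat–Naor inversion, which lets us run a forward simulator backwards.

**Lemma 3.3.** *Let $g:X\to Y$, where $X=\{1,\dots,|X|\}$ and all elements have $O(\lambda)$-bit names. Suppose every $y$ has at most $W$ preimages. With a table of $O(|X|\lambda^2/W)$ bits, the preimages of any $y$ can be listed using $O(W^4\lambda)$ evaluations of $g$ and $\mathrm{poly}(W,\lambda)$ further time.*

The second removes all but a few edges at each node without changing any value.

**Lemma 3.4.** *Let $G$ be a Bellman graph with at most $N$ nodes, degree at most $W$ and $O(\lambda)$-bit numbers, and let $2\le\tau\le N$. There is a Bellman graph $G'$ with the same nodes and values, of degree at most $\tau^2$, whose edges are edges of $G$. With $O(N\lambda^2/\tau)$ stored bits, any record of $G'$ can be computed from $O(W^5\lambda)$ records of $G$ and $\mathrm{poly}(W,\lambda)$ further time.*

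*Proof of Theorem 3.2.* (sketch) Store the values of a random $1/\tau$ fraction of the nodes, called landmarks. An edge of reward $r$ from a landmark $x'$ to $y$ certifies that $V(y)\le V(x')-r$. At most nodes, such certificates dispose of all but $\tau^2$ edges, and Lemma 3.3 finds the certificates on demand. This gives Lemma 3.4.

Now merge pairs of consecutive edges. This halves the depth and raises the degree to at most $\tau^4$, and Lemma 3.4 brings the degree back to $\tau^2$. Each such round multiplies the number of reads by $\mathrm{poly}(\tau,\lambda)$, while the stored bits only add up. After logarithmically many rounds no tight edge remains, and the stop value equals $V$. Appendix B contains all proofs in full. □

## 4 PERFORMANCE BOUNDS OF HYBRID TRANSFER IN HIP-MDPS

We now return to continuous states and parameters. The only regularity we use is the following bound, of the kind proved by Asadi et al. (2018) and Fu et al. (2023).

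**Lemma 4.1.** *In a Lipschitz HiP-MDP, $V^*$ and each $Q^*(\cdot,a)$ are $K$-Lipschitz in $(s,\theta)$, where $K=\max\{1,K_V^S+K_V^\Theta\}$ and*

$$K_V^S=\frac{K_R^S}{1-\gamma K_T^S},\qquad K_V^\Theta=\frac{K_R^\Theta+\gamma K_V^SK_T^\Theta}{1-\gamma}.$$

Policy transfer can therefore store an optimal action at each point of a $\delta$-net. This takes $\delta^{-D}\lceil\log A\rceil$ bits and gives regret at most $2KH(\epsilon+\delta)$. Our main result shrinks this table.

**Theorem 4.2.** *Let $0<\delta<1$, let $2\le\tau\le\delta^{-D}$ be an integer, and put $\lambda=\log(2AH\delta^{-D})$. For deterministic Lipschitz HiP-MDPs there is an $(M,P)$-agent with*

$$M=O\!\left(\frac{H\lambda^4\,\delta^{-D}}{\tau}\right),\qquad P\le A^8(\tau\lambda)^{C\log(2+\kappa)},$$

*whose regret is at most $2KH\epsilon+6KH^2\delta$ for every initial state, task and estimate with $\|\hat\theta-\theta\|\le\epsilon$. Both $C$ and the constant in $O(\cdot)$ are absolute.*

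*Proof.* (sketch) Store $V^*$ on a net with $\delta^{-D}/\tau$ points. Lookahead of depth about $\kappa\log\tau/\log A$ on top of this table restores accuracy $O(\delta)$. Rounding states to the fine net merges all the lookahead trees into one Bellman graph. We evaluate this graph by Theorem 3.2, with $\bar k\le\kappa+1$. □

The theorem does not require the optimal policy to be Lipschitz. Its hypotheses enter only through Lemma 4.1, so it also holds with Euclidean Lipschitz constants, after multiplying $K$ by $\sqrt D$.

## 5 LOWER BOUNDS FOR TRANSFER IN HIP-MDPS

We next show that a polynomial saving in memory requires polynomially many calls.

**Theorem 5.1.** *Let $1\le P\le N/64$. A scheme that computes $V$ with $P$ reads on all acyclic Bellman graphs with at most $N$ nodes, degree $2$ and values in $\{0,1\}$ must store $\Omega(N/P)$ bits. This holds even if the edges are known in advance.*

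**Theorem 5.2.** *Fix $A,\gamma,n,d$ and Lipschitz constants that are all at least $1$. There is $c=c(A,\gamma,n,d)>0$ such that the following holds. Suppose an $(M,P)$-agent, given $\hat\theta=\theta$, has expected regret at most $\delta$ from every state and task of every Lipschitz HiP-MDP with these constants. Put*

$$\Psi=(P+2)^{1+1/\kappa}\log^{2n}(P+2).$$

*If $\Psi\le c\,\delta^{-n}$, then $M\ge c\,\delta^{-D}/\Psi$. The agent may randomize and may use its history.*

At $P=0$ this shows that policy transfer needs $\Omega(\delta^{-D})$ bits, so $\delta^{-D}$ is the correct baseline. Combining the upper and lower bounds gives the exchange rate.

**Corollary 5.3.** *In the setting of Theorem 5.2, fix $0<u\le n$ and let $\tau=\delta^{-u}$. Let $P^*$ be the least number of calls per decision that guarantees regret $\delta$ with $\delta^{-D}/\tau$ bits. As $\delta\to0$,*

$$\tau^{\frac{\kappa}{\kappa+1}-o(1)}\ \le\ P^*\ \le\ \tau^{\min\{\kappa,\ C\log(2+\kappa)\}+o(1)}.$$

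When only terminal rewards are unknown, the number of reads is determined up to logarithmic factors.

**Claim 5.4.** *Suppose the edges and edge rewards of an acyclic Bellman graph with at most $N$ nodes are known, and only its stop values must be read. For $1\le P\le N$, $O(N\lambda^2/P)$ bits and $P$ reads suffice to compute $V$. Theorem 5.1 is therefore tight up to a factor $O(\lambda^2)$ in this case.*

**Summary** Table 1 collects the bounds. For a fixed memory saving, exhaustive lookahead uses a number of calls exponential in the horizon. In the regime of Corollary 5.3, our agent uses a number polynomial in the horizon, since $\tau^{C\log(2+\kappa)}=(2+\kappa)^{C\log\tau}$.

| Agent | Memory | Calls per decision |
|---|---|---|
| Policy transfer | $\delta^{-D}$ | $0$ |
| Coarse table with exhaustive lookahead | $\delta^{-D}/\tau$ | $\tau^{\kappa}$ |
| **Theorem 4.2** | $\delta^{-D}/\tau$ | $\tau^{O(\log(2+\kappa))}$ |
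| Any agent (**Theorem 5.2**) | $\delta^{-D}/\tau$ | at least $\tau^{\kappa/(\kappa+1)}$ |

Table 1: Costs of regret $\delta$ in the regime of Corollary 5.3, up to factors $\delta^{-o(1)}$.

## 6 HIDDEN GOALS

So far the simulator has not been counted as memory. Now let the parameter be a goal vertex in a sparse directed graph. The model is then much smaller than the joint value table, and we can count it as well.

**Corollary 6.1.** *Let a directed graph have $m\ge2$ edges and no isolated vertices, and let $2\le\tau\le m$. The following word-RAM data structures exist, with the graph included in the space bound.*

*(a) For $2\le k\le m$, one decides whether a given vertex reaches another within $k$ steps, in space $\tilde O(km^2/\tau)$ and time $(\tau\log m)^{O(\log k)}$.*

*(b) For nonnegative integer lengths bounded by $\mathrm{poly}(m)$, one returns exact distances in space $\tilde O(m^2/\tau)$ and time $(\tau\log m)^{O(\log\tau)}$.*

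*(c) For unit lengths, bounded out-degree, diameter $O(\log m)$ and fixed $0<u<1/2$, one returns exact distances in space $\tilde O(m^{2-u})$ and time $m^{O(u\log(1/u))}$.*

Part (a) replaces the exponent $(k-1)/2$ of Goldstein et al. (2017) by $O(\log k)$. In part (b), choosing $\log\tau\approx(\log m)^{1/3}$ gives query time $m^{o(1)}$. The space is then below $m^2$ by more than any polylogarithmic factor, although the saving is subpolynomial.

## 7 CONCLUSION

We compared model and policy transfer in deterministic HiP-MDPs through the resources they consume. A simulator can replace all but a $1/\tau$ fraction of the joint policy, up to logarithmic factors, with a planning exponent logarithmic in the horizon.

The construction is not practical as it stands. Each round costs a factor $\tau^{22}$, so our bound overtakes lookahead only when $\kappa$ is in the hundreds. The agent also calls the simulator far from its current state and task. It remains open whether the exponent can be bounded independently of the horizon, and whether a comparable result holds for stochastic dynamics.

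## A THE EVALUATION ALGORITHM

The proof of Theorem 3.2 builds graphs $G_0,\dots,G_\rho$, none of which is stored. Level $i$ stores a landmark set $\Lambda_i$, the values on a set $\Sigma_i\supseteq\Lambda_i$, and an inversion table. The procedure Power$(0,x)$ returns the record of $x$ in a power of $G$ by reading $G$. For $i\ge1$, Power$(i,x)$ returns the record of $x$ in the square of $G_{i-1}$ by calling Record$(i-1,\cdot)$.

**Algorithm 1:** Record$(i,x)$

1. If $x\in\Sigma_i$, return the stop value $V(x)$ and no edges.
2. Obtain $(B,E)$ from Power$(i,x)$.
3. For each $(y,r)\in E$, compute an upper bound $U(y)$ on $V(y)$:
   - If $y\in\Sigma_i$, use the stored value.
   - Otherwise, list the edges from $\Lambda_i$ into $y$ by inversion, which calls Power$(i,\cdot)$ at landmarks, and apply Equation 3.
4. Keep the $\tau^2$ edges with the largest scores $r+U(y)$. Replace $B$ by the maximum of $B$ and the discarded scores, and return the record.

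The value $V(x)$ is the stop value returned by Record$(\rho,x)$.

## B PROOFS

All ties are broken by a fixed order, so training and evaluation construct the same graphs.

### B.1 Proof of Lemma 3.3

Pad $X$ to a power of two with dummy points, each having its own new $g$-value. If $|X|<2W^4$, evaluate $g$ everywhere and store nothing. Otherwise put $\nu=\lfloor|X|/(2W^3)\rfloor$, so that $\nu\ge W$ and $\nu\ge|X|/(4W^3)$.

*One table.* Draw $\phi:Y\to X$ from a $2W$-wise independent family with uniform values. A truncated random polynomial of degree less than $2W$ over a binary field will do, and it takes $O(W\lambda)$ bits. Draw $\nu$ independent uniform starting points. Each starting point $x_0$ defines a *chain* $x_0,\dots,x_{W-1}$ by $x_{i+1}=\phi(g(x_i))$.

Call a chain *clean* if its $W$ $g$-values are distinct and none of them occurs on another chain. Store $\phi$ and, for each clean chain, its start $x_0$ and its *end* $g(x_{W-1})$. The stored ends are distinct, and the table takes $O(\nu\lambda)$ bits.

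*Queries.* Given $y$, compute $y_0=y$ and $y_{i+1}=g(\phi(y_i))$ up to $y_{W-1}$. Whenever $y_i$ is a stored end, replay that chain and report its points with $g$-value $y$. This uses at most $W+W^2$ evaluations. If a preimage of $y$ is at position $i$ of a clean chain, then $y_{W-1-i}$ is the end of that chain, so the preimage is reported.

*Coverage.* Fix a point $x$, one of the chains, and a position $i$. At least $(|X|-W^2)^{W-1}$ sequences have $x$ at position $i$ and distinct $g$-values. Each has probability $|X|^{-W}$. The chain is therefore such a sequence with probability at least $(1-W^3/|X|)/|X|$.

Condition on one such sequence. Let $Z$ be the set of points that share a $g$-value with it, so $|Z|\le W^2$. Suppose another chain first enters $Z$ at position $j$. Its first $j$ $g$-values do not occur on the conditioned chain. They are also distinct, since a repetition would make the point at position $j$ occur earlier.

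By $2W$-wise independence, each possible prefix of this kind, with $j+1$ points, has conditional probability $|X|^{-(j+1)}$. There are at most $|X|^j|Z|$ of them, so the event has conditional probability at most $W^2/|X|$. A union bound over positions and over the other chains shows that our chain is clean and has $x$ at position $i$ with probability at least

$$\frac1{|X|}\Big(1-\frac{W^3}{|X|}\Big)\Big(1-\frac{(\nu-1)W^3}{|X|}\Big)\ge\frac1{2|X|}.$$

These events are disjoint for different chains and positions. Hence $x$ lies on a clean chain with probability at least $\nu W/(2|X|)\ge1/(8W^2)$.

Take $\lceil8W^2\ln(2|X|)\rceil=O(W^2\lambda)$ independent tables. With probability at least $1/2$ they cover every point, and we fix such a choice. Together they take $O(W^2\lambda\cdot\nu\lambda)=O(|X|\lambda^2/W)$ bits and $O(W^4\lambda)$ evaluations. The remaining work consists of hash evaluations and binary searches. □

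### B.2 Proof of Lemma 3.4

Among parallel edges keep only one with the largest reward. This preserves Equation 2, and it lets us assume $W\le N$.

*Choosing what to store.* Given a set $\Lambda$ of landmarks, call an edge into $y$ *misleading* if its slack is strictly smaller than that of every edge from $\Lambda$ into $y$. If there is no edge from $\Lambda$ into $y$, every edge into $y$ is misleading. Let $\mu$ be the number of misleading edges.

Put each node in $\Lambda$ independently with probability $1/\tau$. Order the edges into $y$ by increasing slack. Their tails are distinct, and the $j$-th edge can be misleading only if none of the first $j$ tails is a landmark. Thus

$$\mathbb E\mu\le N\sum_{j\ge1}(1-1/\tau)^j\le N\tau,$$

and we can fix $\Lambda$ with $|\Lambda|+\mu/\tau^2\le2N/\tau$.

Let $\Sigma$ consist of the landmarks, the nodes with more than $\tau^2$ misleading outgoing edges, and the nodes with more than $W$ incoming edges from $\Lambda$. The last group has at most $|\Lambda|$ members. So $|\Sigma|\le2|\Lambda|+\mu/\tau^2\le4N/\tau$. Store $\Lambda$, $\Sigma$ and the values on $\Sigma$ in sorted arrays.

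*The graph $G'$.* For $y\in\Sigma$ let $U(y)=V(y)$. For $y\notin\Sigma$ let

$$U(y)=\min\{V(x')-r':\ x'\in\Lambda,\ (y,r')\in E(x')\}, \tag{3}$$

with $\min\emptyset=+\infty$. Equation 2 gives $U\ge V$. Define the *score* of an edge $(y,r)$ as $r+U(y)$.

If an edge out of $x$ has score greater than $V(x)$, it is misleading. Indeed, its head $y$ cannot be in $\Sigma$, and $V(x)-r<V(x')-r'$ for every landmark edge into $y$. Subtracting $V(y)$ turns this into the required inequality between slacks.

For $x\in\Sigma$, the new record has stop value $B'(x)=V(x)$ and no edges. For $x\notin\Sigma$, keep the $\tau^2$ edges of highest score, or all edges if there are fewer. Let $B'(x)$ be the maximum of $B(x)$ and the scores of the discarded edges.

A node $x\notin\Sigma$ has at most $\tau^2$ edges of score greater than $V(x)$, so all of these are kept. Every discarded edge therefore satisfies

$$r+V(y)\le r+U(y)\le B'(x)\le V(x).$$

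Each term of Equation 2 is thus either kept or dominated by $B'(x)$, and $B'(x)\le V(x)$. Equation 2 holds in $G'$ with the same $V$.

*Computing a record.* On $X=\Lambda\times\{1,\dots,W\}$, let $g(x',i)$ be the head of the $i$-th edge of $x'$, provided this edge exists and its head is outside $\Sigma$. Otherwise let $g(x',i)$ be a dummy value used by no other point. One evaluation of $g$ reads one record of $G$. By the definition of $\Sigma$, every value has at most $W$ preimages.

Lemma 3.3 gives a table of $O(|\Lambda|\lambda^2)$ bits that lists the landmark edges into any $y\notin\Sigma$ with $O(W^4\lambda)$ reads. This determines $U(y)$. A record of $G'$ needs one record of $G$ and at most $W$ values of $U$, so it takes $O(W^5\lambda)$ reads. □

### B.3 Proof of Theorem 3.2

*Step 1: reducing the depth to at most $\tau$.* Skip this step if $k\le\tau$. Otherwise let $\ell(x)\le N-1$ be the length of a shortest tight walk from $x$ to a node with $B=V$. Replace rewards $r$ by $Nr-1$, stop values by $NB$, and values by $\tilde V=NV-\ell$.

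An edge from $x$ to $y$ that had slack $\sigma$ now has slack $N\sigma+\ell(y)+1-\ell(x)$. This is positive if $\sigma\ge1$. If $\sigma=0$ it is nonnegative, and it vanishes exactly when $\ell(y)=\ell(x)-1$. Also $NB(x)\le\tilde V(x)$, with equality when $\ell(x)=0$, and every node with $\ell(x)>0$ has a tight edge. So Equation 2 holds, every tight edge lowers $\ell$ by exactly one, and $V=\lceil\tilde V/N\rceil$.

Some residue class of $\ell$ modulo $\tau$ contains at most $N/\tau$ nodes. Store $\tilde V$ on this class, and replace each record in it by that stop value and no edges. A tight walk with $\tau$ edges would have to leave a node of this class, so the depth is now less than $\tau$. This step uses $O(N\lambda/\tau)$ bits, and a new record costs at most one old record.

We may now assume that $G$ has depth at most $k_0=\min\{k,\tau\}$.

*Step 2: powers.* For $j\ge1$ define $G^j$ as follows. Its edges are the walks of $j$ edges in $G$, with their rewards added. Its stop value at $x$ is the best total obtained by following fewer than $j$ edges and then stopping. Substituting Equation 2 into itself shows that $G^j$ is a Bellman graph with the same values.

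Slacks are nonnegative and add along a walk. An edge of $G^j$ is therefore tight only if all $j$ of its parts are, and

$$\mathrm{depth}(G^j)\le\lfloor\mathrm{depth}(G)/j\rfloor.$$

Lemma 3.4 never increases the depth, because it keeps the values and only removes edges.

*Step 3: iteration.* Let $j=\max\{1,\lfloor\log\tau/\log A\rfloor\}$. Then $A^j\le A\tau$. Since $j\ge1$ and $j\ge\log\tau/(2\log A)$, we also have $k_0/j\le2\bar k$.

Let $G_0$ be the result of applying Lemma 3.4 to $G^j$. The graph $G^j$ has degree at most $A^j$, and each of its records costs at most $A^j$ records of $G$. A record of $G_0$ thus costs $O(A^6\tau^6\lambda)$ records of $G$.

Let $G_{i+1}$ be the result of applying Lemma 3.4 to $G_i^2$. The graph $G_i^2$ has degree at most $\tau^4$, and each of its records costs at most $1+\tau^2$ records of $G_i$. A record of $G_{i+1}$ thus costs $O(\tau^{22}\lambda)$ records of $G_i$.

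The depth of $G_i$ is at most $2\bar k/2^i$, so it is zero at $\rho=\lceil\log(2\bar k+1)\rceil$. In $G_\rho$ no edge attains the maximum in Equation 2. Its stop value is therefore $V$.

*Costs.* Every edge involved represents a walk of length at most $2^\rho j=O(\tau\log\tau)$, so all numbers have $O(\lambda)$ bits. The $\rho+1=O(\lambda)$ levels store $O(N\lambda^3/\tau)$ bits in total. A record of $G_\rho$ takes at most

$$O(A^6\tau^6\lambda)\cdot\big(O(\tau^{22}\lambda)\big)^{\rho}\le A^6(\tau\lambda)^{C\log(2+\bar k)}$$

reads. Each record computation does $\mathrm{poly}(A,\tau,\lambda)$ work apart from its recursive calls, which gives the time bound.

To act optimally, stop if $B(x)=V(x)$ and otherwise follow a tight edge. If Step 1 was used, choose an edge that is tight for $\tilde V$, so that $\ell$ decreases and the walk ends. □

### B.4 Proofs of Lemma 4.1 and Theorem 4.2

*Lemma 4.1.* Suppose $V$ has Lipschitz constants $K_V^S$ in $s$ and $K_V^\Theta$ in $\theta$. Then $R(s,a;\theta)+\gamma V(T(s,a;\theta),\theta)$ has constants

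$$K_R^S+\gamma K_V^SK_T^S=K_V^S,\qquad K_R^\Theta+\gamma K_V^SK_T^\Theta+\gamma K_V^\Theta=K_V^\Theta.$$

Maxima over actions and uniform limits preserve these constants. Value iteration from $V=0$ gives the claim. □

*Theorem 4.2.* Write $z=(s,\theta)$, $F(z,a)=(T(s,a;\theta),\theta)$ and $R(z,a)=R(s,a;\theta)$. For $0<\Delta\le1$, a grid with $\lceil1/(2\Delta)\rceil\le1/\Delta$ points per axis is a $\Delta$-net of $[0,1]^D$. Let $[z]$ denote rounding to the $\delta$-net. Let $\langle z\rangle$ denote rounding to the $\delta\tau^{1/D}$-net, which has at most $\delta^{-D}/\tau$ points. Put

$$k=\Big\lceil\frac{\ln\tau}{D\ln(1/\gamma)}\Big\rceil,\qquad\eta=\frac{\delta}{k+1},$$

so that $\gamma^k\tau^{1/D}\le1$. At each point $z$ of the coarse net, store $b(z)=\lfloor\gamma^kV^*(z)/\eta\rfloor$.

Define a Bellman graph on the pairs $(z,t)$, with $z$ in the fine net and $0\le t\le k$.

- For $t<k$, the stop value is $-\infty$. Each action $a$ gives an edge to $([F(z,a)],t+1)$ with reward $\lfloor\gamma^tR(z,a)/\eta\rfloor$.
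- The node $(z,k)$ has stop value $b(\langle z\rangle)$ and no edges.

The graph has depth at most $k$, and each record costs at most $A$ simulator calls.

*Accuracy.* Let $e_t=\max_z|\eta V(z,t)-\gamma^tV^*(z)|$, with the maximum over the fine net. Lemma 4.1 gives $e_k\le K\delta+\eta$. Comparing Equation 2 with the Bellman equation for $V^*$ gives

$$e_t\le e_{t+1}+\eta+\gamma^{t+1}K\delta.$$

Hence $e_0\le K\delta+\delta+\gamma HK\delta$. Put $\hat V(z)=\eta V([z],0)$. Since $1+\gamma H=H$ and $K\ge1$,

$$\|\hat V-V^*\|_\infty\le e_0+K\delta\le3KH\delta.$$

*Regret.* At $\hat z=(s,\hat\theta)$ the agent chooses the action $a$ that maximizes $R(\hat z,a)+\gamma\hat V(F(\hat z,a))$. Then $V^*(\hat z)-Q^*(\hat z,a)\le6KH\delta$. At the true point $z=(s,\theta)$, Lemma 4.1 gives

$$V^*(z)-Q^*(z,a)\le6KH\delta+2K\epsilon.$$

By telescoping, the regret equals $\sum_t\gamma^t\big(V^*(z_t)-Q^*(z_t,a_t)\big)$, which is at most $2KH\epsilon+6KH^2\delta$.

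*Costs.* Apply Theorem 3.2 with $N=(k+1)\lceil\delta^{-D}\rceil$. We have $k+1=O(H\lambda)$, and all values lie in $[0,H/\eta]$, so all numbers have $O(\lambda)$ bits. The stored string and the coarse table together take $O(H\lambda^4\delta^{-D}/\tau)$ bits.

If $\tau\ge A$, then $k\log A/\log\tau\le\kappa+1$. If $\tau<A$, then $k\le\kappa+1$. In both cases $\bar k\le\kappa+1$. A decision takes $A$ direct calls and $A$ evaluations of $V$, and each record takes at most $A$ calls. This gives the bound on $P$, after enlarging $C$. □

### B.5 Proofs for Section 5

Consider $I$ *instances* with $L$ *leaves* each. Every instance has one *needle*, chosen uniformly and independently among its leaves. A rule receives $M$ bits that may depend on all the needles, together with a uniformly random instance. It may test at most $L/16$ leaves, in any instances, for being needles. It then names a set of at most $L/2$ leaves of the given instance. It *succeeds* if this set contains the needle.

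**Lemma B.1.** *If $M\le I/90$, the success probability is less than $9/10$.*

*Proof.* Fix the rule's coins and one $M$-bit string. Let $p$ be the fraction of instances on which the rule succeeds with this string, as a function of the needles. Put $J=\lceil I/15\rceil$. Then $\mathbb Ep^J$ is the probability of success on $J$ independent uniform instances.

Perform these $J$ runs in order, keeping a set of *exposed* instances whose needles have been revealed. If a run tests the needle of an unexposed instance, stop it and count it as a success. This can only raise the success probability. After each run, expose its own instance, the instance whose needle it hit (if any), and every instance with at least $L/16$ tested leaves. After $j$ runs, at most $3j$ instances are exposed.

Given the history, the unexposed needles are independent, and each is uniform on at least $15L/16$ untested leaves. The next instance is already exposed with probability at most $3(J-1)/I\le1/5$.

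Suppose it is not exposed. Consider the run in which every test in an unexposed instance misses. This run is determined by the history and the instance. The actual run can succeed only in two ways. One of these tests may be an unexposed needle, which has probability at most $1/15$. Or the set named in this run may contain the needle, which has probability at most $8/15$.

Each run therefore succeeds with conditional probability at most $1/5+1/15+8/15=4/5$, and $\mathbb Ep^J\le(4/5)^J$. Summing over the $2^M$ strings and applying Jensen's inequality gives

$$\mathbb E\max_{\text{strings}}p\ \le\ 2^{M/J}\cdot\tfrac45\ \le\ 2^{1/6}\cdot\tfrac45\ <\ \tfrac9{10}.$$

Averaging over the coins completes the proof. □

*Proof of Theorem 5.1.* Let $L$ be the least power of two with $L\ge16P$. Take $I=\lfloor N/(2L)\rfloor\ge N/(128P)$ complete binary trees with $L$ leaves each, directed away from their roots and with zero edge rewards. The stop value is $1$ at the needles and $0$ elsewhere. Reading a record is at most one test. The value at the left child of a root tells which half of that tree contains the needle. Lemma B.1 gives $M>I/90$. □

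*Proof of Theorem 5.2.* Number the actions $0,\dots,A-1$. Let $\ell\ge1$ be the least integer with $A^{n\ell}\ge16(P+2)$, and put

$$k=n\ell,\qquad L=A^k,\qquad h=20\,\delta\gamma^{-k},\qquad q=\Big\lfloor\frac1{2(k+2)^2A^\ell h}\Big\rfloor,\qquad w=qA^\ell h.$$

Constants in this proof depend only on $A,\gamma,n,d$. We have $L\le16A^n(P+2)$, $k=O(\log(P+2))$ and $\gamma^{-kD}=L^{1/\kappa}$. It follows that $\big(2(k+2)^2A^\ell h\big)^n=O(\Psi\delta^n)$. For small enough $c$, the hypothesis gives $q\ge1$.

*Dynamics.* Let $g_t=3w(k+1-t)$, $p_0=0$ and $p_{t+1}=p_t+g_t$. With $\mathbf e_i$ the coordinate vectors, define the boxes $Z_t=p_t\mathbf e_1+[0,w]^n$ for $0\le t\le k+1$. On $Z_t$, in every task, action $a$ translates the state by

$$g_t\mathbf e_1+aA^{\lfloor t/n\rfloor}h\,\mathbf e_{1+(t\bmod n)}\quad\text{if }t<k,\qquad\qquad g_t\mathbf e_1\quad\text{if }t\ge k.$$

The action-dependent term has size less than $w$. The boxes and their images lie in the unit cube, because

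$$p_{k+1}+2w=\big(\tfrac32(k+1)(k+2)+2\big)w\le2(k+2)^2w\le1.$$

Each action is nonexpansive on the union of the boxes. Within one box it is a translation. For $s\in Z_t$ and $s'\in Z_{t'}$ with $t<t'$, we have $s'_1-s_1\ge g_t-w\ge2w$. Since $0\le g_{t'}\le g_t-3w$, the first coordinates of the images differ by a number in $[-2w,\ s'_1-s_1]$. Their other coordinates differ by at most $2w$.

Extend each coordinate function $f$ to the cube by $s\mapsto\inf_{s'}\big(f(s')+\|s-s'\|\big)$, and clip the result to $[0,1]$. This gives dynamics that are $1$-Lipschitz in $s$ and do not depend on $\theta$.

*Instances.* Divide the boxes, and a subcube of the parameter space of side $h\lfloor1/h\rfloor$, into cells of side $h$. An instance is a pair $(s_0,\theta)$, where $\theta$ is the center of a parameter cell and

$$s_0=h\big(A^\ell i+\tfrac12\mathbf 1\big),\qquad i\in\{0,\dots,q-1\}^n.$$

From $s_0$, the state at time $t\le k+1$ is a cell center of $Z_t$, and afterwards it stays in $Z_{k+1}$. The first $k$ actions write $\ell$ base-$A$ digits into each coordinate. The $L$ action sequences therefore reach $L$ distinct cells of $Z_k$, and different starting states reach disjoint sets of cells. These cells, paired with the cell of $\theta$, are the leaves of the instance. The number of instances is

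$$I=q^n\lfloor1/h\rfloor^d=\Omega\Big(\frac{h^{-D}}{k^{2n}L}\Big)=\Omega\Big(\frac{\delta^{-D}}{k^{2n}L^{1+1/\kappa}}\Big)=\Omega\Big(\frac{\delta^{-D}}{\Psi}\Big).$$

*Rewards.* Let $R(z,a)=\max\{0,\ h/2-\mathrm{dist}(z,\mathcal N)\}$, where $\mathcal N$ is the set of centers of the needle cells. This function is $1$-Lipschitz and vanishes outside the interiors of the needle cells. One test therefore answers any simulator call.

The optimal value of every instance is $\gamma^kh/2=10\delta$. The first action leaves $L/A\le L/2$ leaves reachable, and the return is zero if the needle is not among them. If $M\le I/90$, Lemma B.1 shows that this happens with probability greater than $1/10$. Some placement of the needles and some instance then have expected regret greater than $\delta$. Hence $M>I/90$. □

*Proof of Corollary 5.3.* Suppose that $P^*\le\tau^e$ along a sequence $\delta\to0$, for some $0<e<\kappa/(\kappa+1)$. Then $\Psi=o(\tau)$, and $\tau\le\delta^{-n}$. Theorem 5.2 applies and requires more than $\delta^{-D}/\tau$ bits, a contradiction.

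For the upper bound, apply Theorem 4.2 with accuracy $\delta/(6KH^2)$ and compression factor $\lceil\tau\log^5(1/\delta)\rceil$. This is admissible for small $\delta$ because $u<D$. The exponent $\kappa$ is obtained by storing only the coarse table and searching the graph of Appendix B.4 exhaustively, which takes $O(A^{k+1})=\tau^{\kappa+o(1)}$ calls. □

*Proof of Claim 5.4.* Let $r(x,y)$ be the largest reward of a walk from $x$ to $y$, allowing the empty walk, and let it be $-\infty$ if there is none. These numbers are known, and $V(x)=\max_y\big(r(x,y)+B(y)\big)$. For a set $\Lambda$ of nodes with stored values, put

$$U(y)=\min_{x'\in\Lambda}\big(V(x')-r(x',y)\big)\ge B(y).$$

Call $x$ *bad* if $V(x)-r(x,y)<U(y)$ for more than $P$ nodes $y$. Enlarging $\Lambda$ creates no new bad nodes.

Add to $\Lambda$ a sample of $j=\lceil2N/P\rceil$ independent uniform bad nodes. For a further uniform bad node $x$ and any $y$, symmetry shows that the inequality survives with probability at most $1/(j+1)$. By Markov's inequality, $x$ stays bad with probability less than $1/2$. Some sample therefore halves the bad set. After $O(\log N)$ rounds no node is bad, and $O(N\lambda^2/P)$ bits have been stored.

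To evaluate $V(x)$, rank the nodes $y$ reachable from $x$ by the score $r(x,y)+U(y)$, and read $B$ at the top $P$. Every remaining score lies between $r(x,y)+B(y)$ and $V(x)$. So $V(x)$ is the maximum of the remaining scores and of $r(x,y)+B(y)$ over the nodes read. □

### B.6 Proof of Corollary 6.1

In each part we store the graph and apply Theorem 3.2 with $\lambda=O(\log m)$.

(a) Call a vertex *heavy* if its out-degree exceeds $\tau$. There are at most $m/\tau$ heavy vertices, and we store their hop distances to all vertices. Use the nodes $(v,\theta,t)$, where $v$ and $\theta$ are vertices and $0\le t\le k$.

The stop value is $1$ if $v=\theta$, or if $v$ is heavy and reaches $\theta$ within $k-t$ steps. Otherwise it is $0$. If $v$ is not heavy and $t<k$, each graph edge $v\to v'$ gives an edge of reward $0$ to $(v',\theta,t+1)$. By backward induction, $V(v,\theta,t)$ indicates whether $v$ reaches $\theta$ within $k-t$ steps. There are $O(km^2)$ nodes, the degree is at most $\tau$, and the depth is at most $k$.

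(b) Replace the outgoing edges of each vertex by a binary tree whose new edges have length zero. This leaves $O(m)$ vertices of out-degree at most $2$. Let $Z$ be one more than the sum of all lengths. Use the nodes $(v,\theta)$, with negated lengths as rewards. The stop value is $0$ if $v=\theta$ and $-Z$ otherwise. Then $V(v,\theta)=-\min\{\mathrm{dist}(v,\theta),Z\}$ defines a proper Bellman graph, and $\bar k\le\tau$.

(c) Use the nodes $(v,\theta)$ with rewards $-1$. The stop value is $0$ if $v=\theta$ and $-\infty$ otherwise. Tight edges decrease the distance to $\theta$, so the depth is $O(\log m)$. With $\tau=\lceil m^u\rceil$ and bounded degree, $\bar k=O(1/u)$. □
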